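# OUTDATED GREEDY SELECTION IN TSENG-TYPE ALGORITHMS FOR SPLIT VARIATIONAL INCLUSIONS: TWO OUTPUT SETS VERSUS THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tseng-type algorithms of Taiwo, Reich and Agarwal always work on the output with the largest current residual. We determine how far this rule can be relaxed. Every step is still computed at the current iterate, but the chosen output need only have had a fraction $t_m$ of the largest residual at one of the last $D_m$ iterations. We assume that $t_m$, $D_m$ and the steepest descent parameters $\alpha_m$ satisfy a regularity condition which holds for power sequences. For three or more output sets, strong convergence is guaranteed in all Hilbert spaces if and only if $\alpha_mD_m^2/t_m^2\to0$. One linear problem on $\ell^2$ proves necessity for all such sequences. If $\inf t_m>0$, and either there are two output sets or the space is finite-dimensional, then the exact condition is $\alpha_mD_m\to0$.

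**Keywords.** Greedy control; Hybrid steepest descent; Lower bound; Split inclusion problem; Tseng algorithm.

**2020 Mathematics Subject Classification.** 47J25, 65K15.

## 1. Introduction

Consider real Hilbert spaces $\mathscr H,\mathscr H_1,\dots,\mathscr H_K$. Each output $k\in[K]:=\{1,\dots,K\}$ consists of a bounded linear operator $T_k:\mathscr H\to\mathscr H_k$, a maximal monotone operator $A_k$ on $\mathscr H_k$, and a monotone $L_k$-Lipschitz operator $B_k:\mathscr H_k\to\mathscr H_k$. Put $\mathscr S_k:=T_k^{-1}(A_k+B_k)^{-1}(0)$. Given a $\gamma$-strongly monotone and $L$-Lipschitz operator $\mathscr F:\mathscr H\to\mathscr H$, the problem is to

$$\text{find } x^\dagger\in\mathscr S:=\bigcap_{k\in[K]}\mathscr S_k\ \text{ such that }\ \langle\mathscr Fx^\dagger,y-x^\dagger\rangle\ge0\quad\forall y\in\mathscr S.\tag{1.1}$$

Reich, Tuyen and Ha [2] solved (1.1) for cocoercive $B_k$. Taiwo, Reich and Agarwal [1] removed cocoercivity by combining Tseng's step [3] with hybrid steepest descent [4], whose parameters $\alpha_m$ tend to zero. At iteration $m$, their two methods compute the forward-backward residuals $r_m^k$ of all outputs and correct only an output $k_m$ with $r_m^{k_m}=R_m:=\max_k r_m^k$.

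This search costs $K$ resolvents, while the correction needs one. It is therefore natural to perform the search approximately and in the background. We ask only that

$$r_i^{k_m}\ge t_mR_i\quad\text{for some }i\ge1\text{ with }m-D_m<i\le m,\tag{1.2}$$

where $t_m\in(0,1]$ and $D_m\ge1$. Only the index is outdated, so the correction is as stable as in [1]. The danger is that a violated constraint is neglected for too long.

The closest results for variational inequalities are those of Gibali, Reich and Zalas [5], on maximum proximity and intermittent controls, and their extension to split problems in [6]. They use a fixed intermittence bound and bounded regularity assumptions. Remotest controls have recently been studied in [7]. Weakness parameters $t_m$ come from Temlyakov's greedy algorithms [8], which he also combined with relaxation [9]. Borodin and Kopecká [10] found exact conditions on $t_m$ for remote projections onto arbitrary families of convex sets, without lags or steepest descent. Asynchronous greedy coordinate descent is analyzed in [11] for bounded delays, and unbounded delays with random coordinates are treated in [12]. We know of no earlier sharp result on lags in a greedy index.

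Put $N_m:=D_m^2/t_m^2$. For sequences satisfying the regularity condition (2.1), we prove the following.

- If $\alpha_mN_m\to0$, then both methods converge strongly. Under a linear error bound, $\operatorname{dist}(x_m,\mathscr S)=O(\alpha_mN_m)$.
- Neither assertion can be improved for $K\ge3$. If $\alpha_mN_m\not\to0$, then some choice of indices obeying (1.2) destroys even weak convergence. In our example one equation already determines the solution, with a linear error bound, and the other two are redundant.
- If $\inf t_m>0$, and $K=2$ or all $T_k$ have finite rank, then $\alpha_mD_m\to0$ suffices. This condition is necessary already for two outputs in the plane.

Our convergence proofs sum a descent inequality over blocks of iterations, as in [5]. The arguments for two outputs and for finite rank are in the spirit of work on unrestricted products [13, 14]. The example borrows from Hundal [15] and from Kopecká and Paszkiewicz [16] the idea of moving a vector along an orthonormal sequence with summable losses. Here steepest descent also damps that vector, so it has to be regenerated.

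Section 2 collects four lemmata. Section 3 contains the algorithm, the convergence theorems and the examples. Section 4 applies the results to bilevel optimization, and Section 5 concludes.

## 2. Preliminaries

We use the following facts from [17]. Each $A_k+B_k$ is maximal monotone, so its zero set is closed and convex and its graph is sequentially closed in the weak-strong topology. If $\mathscr S\neq\emptyset$, then (1.1) has a unique solution. The letters $c,C$ denote positive constants which do not depend on the iteration and may change from line to line.

**Definition 2.1.** With $J_{\lambda A}:=(I+\lambda A)^{-1}$, the *residual* of output $k$ is
$$r_k(x;\lambda):=\|T_kx-J_{\lambda A_k}(T_kx-\lambda B_kT_kx)\|.$$
It is Lipschitz in $x$ and vanishes exactly on $\mathscr S_k$.

**Definition 2.2.** Given $\alpha_m\to0^+$, a positive sequence $\{s_m\}$ is *tempered* if
$$s_{m+1}/s_m=1+O(\alpha_m).\tag{2.1}$$
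If $\alpha_m=(m+2)^{-a}$ with $0<a\le1$, then $\{\alpha_m\}$ and all powers of $m$ are tempered.

**Lemma 2.1.** *If $0<\lambda'\le\lambda$, then $r_k(x;\lambda')\le r_k(x;\lambda)\le(\lambda/\lambda')r_k(x;\lambda')$. If $x_j\rightharpoonup x$ and $r_k(x_j;\lambda)\to0$, then $x\in\mathscr S_k$.*

*Proof.* Let $p,p'$ be the vectors whose norms are $r_k(x;\lambda)$ and $r_k(x;\lambda')$. Monotonicity of $A_k$ gives $\langle p/\lambda-p'/\lambda',p-p'\rangle\le0$. Hence $(\|p\|/\lambda-\|p'\|/\lambda')(\|p\|-\|p'\|)\le0$, which is the first assertion. For the second, the resolvent values $y_j$ converge weakly to $T_kx$, and $(A_k+B_k)y_j$ contains $(T_kx_j-y_j)/\lambda+B_ky_j-B_kT_kx_j\to0$. □

**Lemma 2.2.** *Let $\{\alpha_m\}$ and $\{s_m\}$ be tempered, let $\kappa>0$ be small enough, and put $h_n:=\lfloor\kappa/\alpha_n\rfloor$. For large $n$ and $n\le m\le n+2h_n$, we have $1/2\le s_m/s_n\le2$.*

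*Proof.* As long as $\alpha_i\le2\alpha_n$ for $n\le i<m$, (2.1) gives $|\log(s_m/s_n)|\le C\kappa$, and likewise for $\alpha_m/\alpha_n$. Take $C\kappa\le\log2$ and use induction on $m$. □

The next two lemmata are needed only for the examples. Fix $\eta\in(0,1)$ and $b\in(0,1/2]$. Put $c_0:=4/\eta$ and, for a linear operator $G$,
$$U(G):=I-\eta(G-G^2).$$

**Lemma 2.3.** *There are an integer $\nu_*\ge4c_0$ and numbers $\omega_\nu,q_\nu$, for integers $\nu\ge\nu_*$, such that $\omega_\nu\le b$ decreases and*
$$1/\nu\le\omega_\nu\le c_0/\nu,\qquad 0<1-q_\nu\le\eta\omega_\nu^2\le c_0/\nu^2,$$
*with the following property. For orthonormal $u,g$, let*
$$\mathscr R(\nu;u,g):=\omega_\nu(\langle\cdot,g\rangle u-\langle\cdot,u\rangle g).$$
*On $\operatorname{span}\{u,g\}$, the operator $U(\mathscr R(\nu;u,g))$ is $q_\nu$ times the rotation from $u$ towards $g$ through the angle $\pi/(2\nu)$.*

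*Proof.* On this plane the operator acts as the complex number $1-\eta\omega_\nu^2+i\eta\omega_\nu$. Choose the small $\omega_\nu>0$ for which its argument is $\pi/(2\nu)$, and let $q_\nu$ be its modulus. Then $\nu\omega_\nu\to\pi/(2\eta)$, and the estimates follow. □

**Lemma 2.4.** *For $\nu\ge\nu_*$ and $s\in(0,1/2]$, there are monotone $4\times4$ matrices $X,Y$ of norm at most $b$ with the following property. Let $Z_0,Z_1,\dots$ consist alternately of $2\nu$ copies of $X$ and $2\nu$ copies of $Y$. Put $V_0=I$ and $V_{i+1}=U(Z_i)V_i$. Then, for $i\le\nu^2/(8c_0s^2)$,*

*(i) $\|Z_iV_i\|\ge s/(4\nu)$;*

*(ii) $\|Z_{i+\nu}V_i\|\ge bs/4$ if $i$ is an odd multiple of $\nu$.*

*Proof.* Take an orthonormal basis $f,f^\perp,g,g'$. Put $u=sf+\sqrt{1-s^2}f^\perp$ and $X=\mathscr R(\nu;u,g)+b\langle\cdot,g'\rangle g'$. Then
$$U(X)^{2\nu}f=f-(1+q_\nu^{2\nu})su=:\beta f',$$
where $f'$ is a unit vector in $\operatorname{span}\{f,f^\perp\}$, $\beta>0$, and
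$$\beta\ge\beta^2=1-s^2(1-q_\nu^{4\nu})\ge1-4c_0s^2/\nu.$$
Let $\Sigma$ be an orthogonal involution which exchanges $f$ with $f'$ and $g$ with $g'$. Put $Y=\Sigma X\Sigma$. Then $U(Y)^{2\nu}f'=\beta f$.

At most $\nu/(16c_0s^2)$ groups of $2\nu$ steps are completed before step $i$. Hence the current group starts from a multiple of $f$ or $f'$ of norm at least $3/4$. Since $q_\nu^{2\nu}\ge1/2$, we have $\|XU(X)^lf\|=\omega_\nu q_\nu^ls\ge s/(2\nu)$ for $l\le2\nu$. Since $Y$ acts as $b$ on $g$, we have $\|YU(X)^\nu f\|\ge bq_\nu^\nu s\ge bs/2$. The same bounds hold with $X,f$ exchanged for $Y,f'$. □

## 3. Main Results

**Assumption 3.1.**

(a) The operators are as in Section 1, and $\mathscr S\ne\emptyset$.

(b) $\alpha_m\in(0,1)$, $\alpha_m\to0$, $\sum\alpha_m=\infty$, $\sigma_m\ge0$ and $\sigma_m/\alpha_m\to0$.

(c) $D_m\in[1,\infty)$ and $t_m\in(0,1]$, and the sequences $\{\alpha_m\},\{D_m\},\{t_m\}$ are tempered.

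**Algorithm 3.1.** Methods 1 and 2 with outdated selection.

**Initialization:** Choose $x_0,x_1\in\mathscr H$, $\mu\in(0,1)$, $\theta\ge0$ and $\lambda_1,\tau,\varepsilon>0$.

**Step 1:** Take $\theta_m\in[0,\theta]$ with $\theta_m\|x_m-x_{m-1}\|\le\sigma_m$. Put
$$w_m=\begin{cases}x_m+\theta_m(x_m-x_{m-1})&\text{(Method 1)},\\(I-\alpha_m\tau\mathscr F)x_m+\theta_m(x_m-x_{m-1})&\text{(Method 2)}.\end{cases}$$

**Step 2:** With $r_i^k:=r_k(w_i;\lambda_i)$, take any $k=k_m$ satisfying (1.2).

**Step 3:** Put
$$y_m=J_{\lambda_mA_k}(T_kw_m-\lambda_mB_kT_kw_m),\qquad d_m=T_kw_m-y_m-\lambda_m(B_kT_kw_m-B_ky_m),$$
and $v_m=w_m-\eta_mT_k^*d_m$, where $\eta_m\ge\varepsilon$ and $\eta_m\|T_k^*d_m\|^2\le\|d_m\|^2$.

**Step 4:** Put $x_{m+1}=(I-\alpha_m\tau\mathscr F)v_m$ in Method 1 and $x_{m+1}=v_m$ in Method 2. Update
$$\lambda_{m+1}=\min\Big\{\lambda_m,\frac{\mu\|y_m-T_kw_m\|}{\|B_ky_m-B_kT_kw_m\|}\Big\},$$
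where the quotient is $+\infty$ if its denominator vanishes.

**Remark 3.1.** (1) The case $D_m=t_m=1$ contains Algorithms 3.1 and 3.2 of [1]. A *run* is any sequence generated by Algorithm 3.1. An index satisfying (1.2) is *admissible*, and the time $i$ in (1.2) is a *witness* for it. An index $k$ with $r_i^k=R_i$ is a *leader* at time $i$. A current leader is always admissible.

(2) The step sizes decrease to a limit $\lambda\ge\min\{\lambda_1,\mu/\max_kL_k\}$. Put $\phi_k:=r_k(\cdot;\lambda)$ and $\phi:=\max_k\phi_k$. By Lemma 2.1, $\phi_k(w_m)\le r_m^k\le C\phi_k(w_m)$.

(3) In both methods,
$$w_{m+1}=(I-a_m\mathscr F)v_m+\zeta_m,\qquad a_m/\alpha_m\to\tau,\qquad\|\zeta_m\|=o(\alpha_m),\tag{3.1}$$
where $a_m=\tau\alpha_m$ in Method 1 and $a_m=\tau\alpha_{m+1}$ in Method 2.

(4) We fix $\kappa\le1/(300\tau)$ for which Lemma 2.2 applies to all three sequences. We call $W_n:=\{n,\dots,n+h_n-1\}$ a *window*.

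**Proposition 3.1.** *Every run is bounded. Put $E_m:=(r_m^{k_m})^2+\|v_m-w_m\|^2$. For large $m$,*
$$\|v_m-z\|^2\le\|w_m-z\|^2-cE_m\quad\forall z\in\mathscr S_{k_m},\tag{3.2}$$
$$\|w_{m+1}-v_m\|+\|w_m-x_m\|\le C\alpha_m.\tag{3.3}$$

*Proof.* Let $k=k_m$, $p=T_kw_m-y_m$ and $\mu'\in(\mu,1)$. Since $\lambda_m/\lambda_{m+1}\to1$, eventually $\|p-d_m\|\le\mu'\|p\|$. As $d_m\in\lambda_m(A_k+B_k)y_m$, monotonicity gives
$$2\langle T_k(w_m-z),d_m\rangle\ge2\langle p,d_m\rangle\ge\|d_m\|^2+(1-\mu'^2)\|p\|^2.$$
The restriction on $\eta_m$ therefore yields
$$\|v_m-z\|^2\le\|w_m-z\|^2-\eta_m(1-\mu'^2)\|p\|^2.$$
Also $\|v_m-w_m\|^2\le\eta_m\|d_m\|^2\le4\eta_m\|p\|^2$ and $\eta_m\ge\varepsilon$. This proves (3.2).

For large $m$, the operator $I-a_m\mathscr F$ has Lipschitz constant at most $\sqrt{1-\gamma a_m}$. Thus
$$\|w_{m+1}-x^\dagger\|\le(1-\gamma a_m/2)\|w_m-x^\dagger\|+a_m(\|\mathscr Fx^\dagger\|+1).$$
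Boundedness and (3.3) follow. □

Until the end of the proof of Theorem 3.2, we assume that $\alpha_nD_n\to0$. For $m\in W_n$, put $m^+:=m+\lceil2D_n\rceil$ and call $[m,m^+]$ a *block*. For large $n$, this block lies in $[n,n+2h_n]$ and contains every witness for step $m^+$.

The set $\mathscr Z:=\mathscr S\cap\overline{\operatorname{conv}}(\{w_m\}_m\cup\{x^\dagger\})$ is bounded, closed, convex and separable. Take a dense sequence $\{z_l\}_{l\ge1}$ in it and put $\bar z:=\sum_l2^{-l}z_l\in\mathscr Z$. This particular choice matters only for $K=2$. By Proposition 3.1, there is $C_1$ such that, for large $i$,
$$\Delta_i:=\|w_i-\bar z\|^2-\|w_{i+1}-\bar z\|^2+C_1\alpha_i\ge cE_i+\alpha_i.\tag{3.4}$$
Put $Q_{n,m}:=\sum_{i=m}^{m^+}\Delta_i$. Telescoping gives $\sum_{i=n}^{n+2h_n}\Delta_i\le C$, whence
$$\frac1{h_n}\sum_{m\in W_n}Q_{n,m}\le C\alpha_nD_n.\tag{3.5}$$

**Proposition 3.2.** *Let $\chi_n\ge1$ and $\alpha_nD_n\chi_n\to0$. Suppose that $p\in\mathscr S$ whenever*
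$$n_j\to\infty,\qquad m_j\in W_{n_j},\qquad\chi_{n_j}Q_{n_j,m_j}\to0,\qquad w_{m_j}\rightharpoonup p.\tag{3.6}$$
*Then $x_m\to x^\dagger$.*

*Proof.* Put $\Gamma_m:=\max\{0,\langle\mathscr Fx^\dagger,x^\dagger-w_m\rangle\}$. By weak compactness and (1.1), for each $\epsilon>0$ there is $\delta>0$ such that $\Gamma_m\le\epsilon$ whenever $n$ is large, $m\in W_n$ and $\chi_nQ_{n,m}\le\delta$. By (3.5), the proportion of the remaining $m\in W_n$ tends to zero. Hence the mean of the bounded sequence $\Gamma_m$ over $W_n$ tends to zero.

Let $\Psi_m:=\|w_m-x^\dagger\|^2$. From (3.1), (3.2) and $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$, we get
$$\Psi_{m+1}\le(1-\gamma a_m)\Psi_m+2a_m(\Gamma_{m+1}+o(1)).$$
On $W_n$, the numbers $a_m$ are comparable to $1/h_n$. Therefore
$$\Psi_{n+h_n}\le e^{-c}\Psi_n+o(1),\qquad\max_{m\in W_n}\Psi_m\le\Psi_n+o(1).$$
Applying this to consecutive windows gives $\Psi_m\to0$. Now use (3.3). □

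**Theorem 3.1.** *Under Assumption 3.1, if $\alpha_mN_m\to0$, then every run converges strongly to $x^\dagger$. If, in addition, $\operatorname{dist}(\cdot,\mathscr S)\le C\max_kr_k(\cdot;\lambda_1)$ on each bounded set, then $\operatorname{dist}(x_m,\mathscr S)=O(\alpha_mN_m)$.*

*Proof.* Let $m\in W_n$ and $\mathscr E:=\sum_{i=m}^{m^+}E_i$. By (3.3) and the Cauchy–Schwarz inequality, the path $w_m,\dots,w_{m^+}$ has length
$$P\le C(\sqrt{D_n\mathscr E}+\alpha_nD_n).$$
Let $k=k_{m^+}$, with witness $i$. Then
$$t_{m^+}\phi(w_i)\le C\phi_k(w_i)\le C(\phi_k(w_{m^+})+P)\le C(\sqrt{\mathscr E}+P).$$
Since $\phi(w_m)\le\phi(w_i)+CP$, we obtain
$$t_n\phi(w_m)\le C(\sqrt{D_n\mathscr E}+\alpha_nD_n).\tag{3.7}$$
By (3.4), both $\mathscr E$ and $\alpha_nD_n$ are at most $CQ_{n,m}$. Eventually $\alpha_nD_n\le1$, so $\phi(w_m)^2\le C\chi_nQ_{n,m}$ with $\chi_n=D_n/t_n^2$. Lemma 2.1 and Proposition 3.2 give the first assertion.

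For the second, put $\rho_i:=\operatorname{dist}(w_i,\mathscr S)$ and consider the block $[n,n^+]$. By Proposition 3.1, $\rho_i\le\rho_n+C\alpha_nD_n$ on it, and
$$\rho_{n^++1}^2\le\rho_n^2-c\mathscr E+C\alpha_nD_n(\rho_n+\alpha_nD_n).$$
The error bound and (3.7) give $\mathscr E\ge c\rho_n^2/\chi_n-C\alpha_n^2D_n$. Young's inequality then yields
$$\rho_{n^++1}^2\le(1-c/\chi_n)\rho_n^2+C(\alpha_nN_n)^2/\chi_n.$$
Across the block, $\alpha_iN_i$ changes by a factor $1+O(\alpha_nD_n)=1+o(1/\chi_n)$. Hence $\rho_i^2/(\alpha_iN_i)^2$ obeys a recursion of the form $u'\le(1-c/\chi_n)u+C/\chi_n$ along consecutive blocks, and is bounded. □

**Theorem 3.2.** *Under Assumption 3.1, let $\inf t_m>0$ and $\alpha_mD_m\to0$. If $K=2$, or if every $T_k$ has finite rank, then every run converges strongly to $x^\dagger$.*

*Proof.* We apply Proposition 3.2 with $\chi_n=1$. Assume (3.6). On the block $[m_j,m_j^+]$, the sums of the $E_i$ and of the $\alpha_i$ tend to zero.

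*Finite rank.* Let $\Pi$ be the orthogonal projection onto the finite-dimensional space $\sum_k\operatorname{ran}T_k^*$, and put $p_j=w_{m_j}+\Pi(p-w_{m_j})$. Then $\|w_{m_j}-p_j\|\to0$ and $T_kp_j=T_kp$ for every $k$. Let $J=\{k:p\in\mathscr S_k\}$. There is $\rho>0$ such that $\phi_k(x)\ge\rho$ whenever $k\notin J$ and $\|x-p_j\|\le\rho$.

Let $j$ be large, and let $i$ be a time in the block with $\|w_i-p_j\|\le\rho$. Since $\phi_{k_i}(w_i)\le\sqrt{E_i}<\rho$, we have $k_i\in J$. Proposition 3.1 gives $\|w_{i+1}-p_j\|\le\|w_i-p_j\|+C\alpha_i$. By induction, all indices used in the block belong to $J$, and $\|w_i-p_j\|\to0$ uniformly on the block. For $k=k_{m_j^+}$ and its witness $i$, it follows that $\phi(w_i)\le C\phi_k(w_i)\to0$. Hence $\phi(p)=0$.

*Two outputs.* We may assume that $k_{m_j}=k$ is constant. Then $p\in\mathscr S_k$ by Lemma 2.1. If the other index is used in the block, let $m_j'$ be its first use. Otherwise let $m_j'$ be a witness for step $m_j^+$.

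In the first case, both outputs have small residuals at consecutive, nearby iterates. In the second, $R_{m_j'}\le Cr_{m_j'}^k\le C\sqrt{E_{m_j'}}$. Thus $\phi(w_{m_j'})\to0$, and along a subsequence $w_{m_j'}\rightharpoonup p'\in\mathscr Z$.

Only index $k$ is used in $[m_j,m_j')$. For $z\in\mathscr S_k$, Proposition 3.1 therefore gives
$$\liminf_j\big(\|w_{m_j}-z\|^2-\|w_{m_j'}-z\|^2\big)\ge0.$$
For $z=\bar z$, this difference tends to zero by (3.4). Subtracting, we find
$$\langle p'-p,z-\bar z\rangle\ge0\quad\forall z\in\mathscr S_k.$$
Since $\sum_l2^{-l}(z_l-\bar z)=0$, equality holds at every $z_l$, and hence at $p'$. Taking $z=p$ now gives $-\|p'-p\|^2\ge0$. So $p=p'\in\mathscr S$. □

We turn to sharpness. In both examples,
$$T_k=I,\qquad A_k=0,\qquad B_k=G_k/\lambda_1,\qquad\mathscr Fx=x-e,\qquad\theta=0,\qquad\eta_m=\eta\in(0,1),$$
where $G_k$ is linear and monotone with $\|G_k\|\le b:=\min\{\mu,1/2\}$. Then $\lambda_m=\lambda_1$ and $r_m^k=\|G_kw_m\|$. With $U_k:=U(G_k)$,
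$$w_{m+1}=(1-a_m)U_{k_m}w_m+a_me.\tag{3.8}$$
The computation in Proposition 3.1, together with $\|G_k-G_k^2\|\le3/4$, gives
$$\|x\|^2/16\le\|U_kx\|^2\le\|x\|^2-\eta(1-b^2)\|G_kx\|^2.\tag{3.9}$$

**Proposition 3.3.** *Under Assumption 3.1(b),(c), if $\alpha_mD_m\not\to0$, then both methods have a run which does not converge to $x^\dagger$, on a problem in $\mathbb R^2$ with $K=2$.*

*Proof.* Let $G_k$ be $b$ times the projection onto the $k$th axis, and let $e=(1,1)$. Then $x^\dagger=0$. At infinitely many well-separated times $n$ with $\alpha_nD_n\ge c$, choose a leader and keep it for $\ell=\min\{h_n,\lfloor D_n/2\rfloor\}$ steps. At all other times use a current leader. The neglected coordinate $y_m$ of $w_m$ satisfies
$$1-y_{n+\ell}=(1-y_n)\prod_{m=n}^{n+\ell-1}(1-a_m).$$
The product is bounded away from $1$, so $w_m\not\to0$. □

**Theorem 3.3.** *Fix $\mu,\eta\in(0,1)$ and $\lambda_1>0$. There is a linear problem of the above form on $\ell^2$, with $K=3$, $G_1$ bounded below and $x^\dagger=0$, for which the following holds. Take any sequences satisfying Assumption 3.1(b),(c), any $\tau>0$, any starting points and either method, with $\theta=0$ and $\eta_m=\eta$.*

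*(i) If $\alpha_mN_m\not\to0$, then some run satisfies $\limsup\langle x_m,e\rangle>0$.*

*(ii) If $\alpha_mN_m\to0$ and $\{N_m\}$ is unbounded, then some run satisfies $\limsup\langle x_m,e\rangle/(\alpha_mN_m)>0$.*

*Proof.* Outputs 2 and 3 will annihilate $e$, so the iterate drifts along $e$ while they are used. Each of them slowly rotates a second component of the iterate through a direction in which the other has a large residual. In this way they keep each other admissible for about $N_m$ steps. Output 1 then converts the accumulated drift into a larger rotating component, and the process repeats.

**Step 1: The operators.** Choose $\nu_0\ge\max\{\nu_*,400c_0\}$ so large that $M:=b/(4\omega_{\nu_0})\ge200$. Put $\nu_j:=(j+1)^2\nu_0$. List the pairs $(2^l\nu_0,2^{-l'})$, where $l,l'\ge1$, as $(\hat\nu_j,s_j)$, $j\ge2$, in nondecreasing order of $\max\{l,l'\}$. Thus $j\le1+\max\{l,l'\}^2$.

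Let $\mathscr H$ be the orthogonal sum of a space with orthonormal basis $\{e_j,g_j:j\ge0\}$ and of spaces $\mathscr M_j$, $j\ge2$. Each $\mathscr M_j$ consists of the $4\times4$ matrices with the Frobenius inner product. Put
$$e:=e_0,\qquad u_j:=(e_j-e_{j+1})/\sqrt2,\qquad f_j:=\tfrac12I_4\in\mathscr M_j.$$
Let $o(0)=1$, let $o(j)=2$ for odd $j$, and let $o(j)=3$ for even $j\ge2$.

For $k=2,3$, define $G_k$ on the first summand by
$$G_k=\sum_{j:\,o(j)=k}\mathscr R(\nu_j;u_j,g_j)+b\sum_{j:\,o(j+1)=k}\langle\cdot,g_j\rangle g_j.$$
On $\mathscr M_j$, let $G_{o(j)}$ and $G_{o(j+1)}$ be left multiplication by the matrices $X$ and $Y$ of Lemma 2.4 for $(\hat\nu_j,s_j)$. Finally, put
$$G_1=\mathscr R(\nu_0;u_0,g_0)+\sum_{j\ge2}\mathscr R(4\nu_0;e_j,f_j)+\beta\Pi.$$
Here $\Pi$ projects onto the orthogonal complement of the planes that appear in $G_1$, and $\beta\in(0,1/2)$ solves $\eta(\beta-\beta^2)=1-q_{\nu_0}$. Note that $\beta\le2\omega_{\nu_0}^2\le\omega_{\nu_0}$.

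In each $G_k$, the summands act on mutually orthogonal subspaces. So the $G_k$ are monotone and have norm at most $b$. Moreover,
$$G_2e=G_3e=0,\qquad\|G_1\|=\frac b{4M},\qquad\|G_1e\|\ge\frac b{4\sqrt2M},\qquad\|G_1x\|\ge\beta_0\|x\|$$
for some $\beta_0>0$. On $\operatorname{span}\{e_0,e_1,g_0\}$, the operator $U_1$ is $q_{\nu_0}$ times a rotation. In particular, $U_1^{4\nu_0}e=q_{\nu_0}^{4\nu_0}e$.

By (3.9), there is $q_*<1$ such that
$$\|w_{m+1}\|\le q_*\|w_m\|+a_m\tag{3.10}$$
whenever $m$ is large and $k_m$ is either $1$ or a current leader.

**Step 2: Reduction to one window.** Take an infinite set $\mathscr N$ along which $N_n\to\infty$. In part (i), choose it so that $\inf_{\mathscr N}\alpha_nN_n>0$. Passing to a subset, we are in one of two cases.

- *Case A:* $\inf_{\mathscr N}t_n>0$, so that $D_n\to\infty$.
- *Case B:* $t_n\to0$ along $\mathscr N$.

For large $n\in\mathscr N$, put $a=\tau\alpha_n$, $D=D_n/2$ and $t=2t_n$. On $W_n$ we have $D_m\ge D$, $t_m\le t$, $a/3\le a_m\le3a$ and $\sum a_m\le1/100$.

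Put $C_2=3/(1-q_*)$. If current leaders are used for long enough before time $n$, then (3.10) gives $\|w_n\|\le C_2a$. We claim that, from such a state, admissible choices achieve
$$\langle w_m,e\rangle\ge\rho:=c_1\min\{1,\alpha_nN_n\}\quad\text{for some }m\in W_n,\tag{3.11}$$
with $c_1>0$ independent of $n$. Alternating this construction with long stretches of current leaders proves both parts, because $\|x_m-w_m\|=O(\alpha_m)=o(\rho)$.

In Case B, index $1$ is always admissible on $W_n$, since $R_m\le b\|w_m\|$ and eventually $\beta_0\ge tb$.

Call $w_m$ *aligned with amplitude* $\xi$ if $\xi\ge1800\nu_0a$, $\|w_m-\xi e\|\le\xi/100$ and, in Case A, index $1$ is a leader at time $m$.

**Step 3: Reaching an aligned state.** Let $z_*=(I-U_1)^{-1}e$. Since $\eta(I-G_1)G_1z_*=e$, we have $\|G_1z_*\|\le2/\eta$. Solving in the plane of $u_0$ and $g_0$ gives
$$\langle z_*,g_0\rangle=\frac1{\sqrt2\,\eta\,\omega_{\nu_0}(1+\omega_{\nu_0}^2)},$$
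so $\|G_2z_*\|\ge2M/\eta$.

Use index $1$ for $\ell_1$ steps. In Case A, stop earlier if $2$ or $3$ becomes a leader. By (3.10), the bound $\|w_m\|\le C_2a$ persists. If all $\ell_1$ steps are made, then (3.8) gives $w_m/a=z_*+O(q_*^{\ell_1})+o(1)$ as $n\to\infty$. So, for a large fixed $\ell_1$, we reach a time at which some $k\in\{2,3\}$ is a leader (Case A), or at which $\|G_kw_m\|\ge a$ for $k=2$ (Case B).

Now use $k$ for a fixed number $\ell_2$ of steps. This is admissible in Case A because $D\to\infty$. In Case B, we have $G_kw_{m+1}=(1-a_m)U_kG_kw_m$. The residual therefore stays above $5^{-\ell_2}a$, while $\|w_m\|\le(C_2+3\ell_2)a$. Admissibility follows from $t\to0$.

Afterwards $w_m=\xi e+p$, with $\xi\ge\ell_2a/4$ and $\|p\|\le C_2a$. For a large fixed $\ell_2$ this state is aligned, since
$$\|G_1w_m\|\ge\beta_0(\xi-C_2a)>bC_2a\ge\max\{\|G_2w_m\|,\|G_3w_m\|\}.$$

**Step 4: A round.** We first choose integers $j\ge2$ and $H$.

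In Case A, let $j$ be the largest index with $\nu_j\le D/16$, and put $H=\lfloor\nu_{j-1}^2/(100c_0)\rfloor$.

In Case B, put $\Lambda=20\nu_0M/b$. Choose $j$ so that $\Lambda t\le s_j<2\Lambda t$ and so that $\hat\nu_j$ is the largest available value not exceeding $D/8$. If $D<16\nu_0$, take $\hat\nu_j=2\nu_0$ instead. Put $H=\lfloor\hat\nu_j^2/(8c_0s_j^2)\rfloor$. Since $\nu_j=O(\log^4(D/t))$, for large $n$ we have
$$\nu_j\le D/16\quad\text{or}\quad\nu_j\le1/(\Lambda t).\tag{3.12}$$

In both cases $H\ge cN_n$. Starting from an aligned state of amplitude $\xi$, a *round* follows this schedule.

- *Travel.* For $i=0,\dots,j-1$, make a *phase of type $i$*, consisting of $2\nu_i$ steps with index $o(i)$.
- *Holding in Case A.* For $H$ steps, alternate phases of type $j$ and length $4\nu_j$ with phases of type $j-1$ and length $4\nu_{j-1}$. A phase of type $i$ again uses index $o(i)$.
- *Transfer and holding in Case B.* Use index $1$ for $4\nu_0$ steps. Then, for $H$ steps, alternate groups of $2\hat\nu_j$ steps with indices $o(j)$ and $o(j+1)$.

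Let $p_m=w_m$ at the start of the round. Let $p_m$ evolve by (3.8), but omit the term $a_me$ when $k_m\ne1$. Outside the transfer,
$$w_m=p_m+\delta_me,\qquad0\le\delta_m\le1/100.$$
Indeed, $\delta_m$ starts at zero, and a step with index $2$ or $3$ increases it by $a_m(1-\delta_m)\ge a/4$. The transfer multiplies it by $q_{\nu_0}^{4\nu_0}\prod(1-a_m)\in[1/2,1]$. Thus
$$\delta_m\ge\ell a/8\quad\text{after }\ell\text{ steps of the round with index 2 or 3}.\tag{3.13}$$

In Case A, the round ends with the first phase after which $\delta_m\ge M\xi$. In Case B, it ends with the first step after which $\delta_m\ge M\xi$.

Define ideal unit vectors $z_m$, starting from $e$, by replacing the damped rotations with exact ones. A phase of type $i$ rotates the plane of $u_i,g_i$ through $\pi/(2\nu_i)$ per step and fixes its complement. So a travel phase takes $e_i$ to $e_{i+1}$, and a holding phase in Case A returns $e_j$ to itself. The transfer rotates $e_j$ to $f_j$. We do not define $z_m$ after holding has begun in Case B. By (3.9),
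$$\|p_{m+1}-\xi z_{m+1}\|\le\|p_m-\xi z_m\|+\xi a_m+\xi\|U_{k_m}z_m-z_{m+1}\|+a_m\mathbf 1_{\{k_m=1\}}.$$
In a phase of type $i$, we have $\|U_{k_m}z_m-z_{m+1}\|\le c_0/\nu_i^2$. These errors sum to at most $4c_0/\nu_0\le1/100$ over travel and transfer, and to at most $1/100$ over holding in Case A. There are at most $6\nu_0$ steps with index $1$, and they contribute at most $18\nu_0a\le\xi/100$. Adding the initial error and $\xi\sum a_m$ gives
$$\|p_m-\xi z_m\|\le\xi/20.\tag{3.14}$$
In particular, $\|p_m\|\le2\xi$. This bound persists during holding in Case B, where $\|p_m\|$ cannot increase. So the round ends with $\|w_m-\delta_me\|\le\delta_m/100$.

The *quarter time* of a phase of type $i$ is the time $\nu_i$ steps after its start. At that time $|\langle z_m,g_i\rangle|=1/\sqrt2$, so
$$r_m^{o(i+1)}\ge0.65\,b\xi.\tag{3.15}$$

**Step 5: Admissibility in Case A.** Index $1$ is a leader at the start of the round, which provides a witness for the first phase.

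Suppose that a phase of type $i$ is followed by another phase of the round. The latter uses index $o(i+1)$; for holding, note that $o(j-1)=o(j+1)$. At the quarter time of the former phase, $\delta_m<M\xi$. Hence
$$r_m^1\le\frac b{4M}(M+2)\xi\le0.26\,b\xi.$$
By (3.14), the remaining index has residual at most
$$\Big(\frac b{4M}+\frac b{20}\Big)\xi\le0.06\,b\xi.\tag{3.16}$$
By (3.15), index $o(i+1)$ is the leader. This time is a witness for the whole next phase, because $7\nu_j<D$.

At the end of the round, $z_m$ is one of the vectors $e_i$. So (3.16) bounds both $r_m^2$ and $r_m^3$, whereas
$$r_m^1\ge\frac b{4M}\Big(\frac M{\sqrt2}-2\Big)\xi\ge0.17\,b\xi.$$
The final state is therefore aligned, with amplitude $\delta_m\ge M\xi$.

**Step 6: Admissibility in Case B.** Before the round ends, and outside the transfer, $R_m\le b(M+2)\xi\le M\xi$. So it suffices to find a witness with residual at least $Mt\xi$.

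Consider a travel phase of type $i\ge1$. Under the first alternative in (3.12), the quarter time of the preceding phase is a witness, by (3.15) and $t\to0$. Under the second, the current time is a witness. Indeed, the projection of $w_m$ onto the plane of $u_i,g_i$ has norm at least $\xi/2$, so
$$r_m^{o(i)}\ge\xi/(2\nu_i)\ge\Lambda t\xi/2.\tag{3.17}$$
This bound also holds for $i=j$ at the start of the transfer.

When holding begins, the $\mathscr M_j$-component $\Theta$ of $w_m$ satisfies $\|\Theta-\xi f_j\|\le\xi/20$. Its least singular value is therefore at least $0.45\,\xi$. After $i$ holding steps, this component is $V_i\Theta$ times a scalar in $[0.99,1]$, with $V_i$ as in Lemma 2.4. That lemma gives two bounds.

- The index in use has residual at least $\xi s_j/(10\hat\nu_j)$.
- In the middle of each group, the index of the next group has residual at least $\xi bs_j/10\ge Mt\xi$.

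If $D<16\nu_0$, then $\hat\nu_j=2\nu_0$ and the first bound is at least $Mt\xi$. If $D\ge16\nu_0$, then $3\hat\nu_j<D$, and the second bound supplies a witness for each group except the first. For the first group, use the quarter time of phase $j-1$ under the first alternative in (3.12), and the start of the transfer under the second. Their ages are at most $D/16+4\nu_0+2\hat\nu_j<D$.

All choices are thus admissible, and the final state is aligned with amplitude $\delta_m\ge M\xi$.

**Step 7: Completion.** Perform rounds one after another. Stop as soon as an aligned state has amplitude at least $2\rho$, or a step with index $2$ or $3$ produces $\delta_m\ge5\rho$. Either event gives (3.11); in the second, use $\|p_m\|\le2\xi<4\rho$.

By (3.13), no round contains more than $\lceil40\rho/a\rceil$ steps with index $2$ or $3$. For small $c_1$ this is at most $H$, so the schedule is never exhausted.

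A round ending with amplitude $\xi'$ lasts at most $6\nu_0+8\xi'/a\le9\xi'/a$ steps. Amplitudes grow by a factor of at least $200$, and every round but the last ends with $\xi'<2\rho$. Including Step 3, the construction therefore takes at most $60\rho/a+O(1)$ steps. For small $c_1$ this is less than $h_n$, so it stays inside $W_n$. This proves (3.11). □

The example satisfies the error bound of Theorem 3.1, so part (ii) shows that the rate there cannot be improved. Adding zero operators extends it to every $K\ge3$. We can now state the exact conditions.

**Corollary 3.1.** *Let Assumption 3.1(b),(c) hold.*

*(i) Fix $K\ge3$. All runs on all problems with $K$ outputs converge strongly to $x^\dagger$ if and only if $\alpha_mD_m^2/t_m^2\to0$.*

*(ii) Let $\inf t_m>0$. All runs on all problems with two outputs converge strongly to $x^\dagger$ if and only if $\alpha_mD_m\to0$. The same equivalence holds for the class of all problems with $\dim\mathscr H<\infty$.*

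## 4. An Application and an Illustration

**4.1. Composite bilevel optimization.** As in [1, Section 4], consider
$$\min\{h(x):T_kx\in\arg\min(f_k+g_k)\ \ \forall k\in[K]\},\qquad x\in\mathbb R^d,\tag{4.1}$$
with a nonempty feasible set. Here $h$ is strongly convex, each $f_k$ is convex, all these functions have Lipschitz gradients, and each $g_k$ is proper, closed and convex.

**Theorem 4.1.** *Let Assumption 3.1(b),(c) hold, and let $\inf t_m>0$. With $\mathscr F=\nabla h$, $A_k=\partial g_k$ and $B_k=\nabla f_k$, all runs converge to the minimizer for all problems (4.1) if and only if $\alpha_mD_m\to0$.*

*Proof.* The optimality conditions turn (4.1) into (1.1), so Theorem 3.2 applies. The problem in Proposition 3.3 has the form (4.1), with quadratic $h$ and $f_k$ and with $g_k=0$. □

For instance, one may store an iterate, compute one of its $K$ residuals per iteration, and then use its leader until the next search is complete. After an initial full search, this needs two resolvents per iteration and satisfies (1.2) with $D_m=2K$ and $t_m=1$.

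**4.2. Power sequences.** Take $\alpha_m=1/(m+2)$, as in the experiments of [1]. Let $D_m=m^p$ and $t_m=m^{-q}$, with $p,q\ge0$. Corollary 3.1 gives Table 1.

**Table 1.** Exact ranges of guaranteed strong convergence.

| Class of problems | Range |
|---|---|
| $K\ge3$, arbitrary Hilbert spaces | $p+q<1/2$ |
| $K=2$, arbitrary Hilbert spaces, $q=0$ | $p<1$ |
| Finite-dimensional $\mathscr H$, $q=0$ | $p<1$ |

For $q=0$ and $1/2\le p<1$, old residuals can be worse than none. On the problem of Theorem 3.3, some run using outdated leaders fails. Yet any rule which ignores the residuals and uses every output once in each stretch of $\lceil D_n\rceil$ steps starting at time $n$ converges. Indeed, (3.9) and (3.10) show that over such a stretch the norm passes from $\|w_n\|$ to at most $q_*\|w_n\|+O(\alpha_nD_n)$. Mitzenmacher [18] observed a similar effect in load balancing.

## 5. Conclusions

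For tempered parameters, we have found exactly how inaccurate and how old the greedy index of [1] may be when there are at least three outputs. For weakness parameters bounded away from zero, the permitted age is $o(\alpha_m^{-1/2})$ in general, but $o(\alpha_m^{-1})$ for two outputs or in finite dimensions. The lower bounds choose the lags adversarially within the prescribed limit.

We have not determined the exact condition for two outputs, or in finite dimensions, when $t_m\to0$. Our three-output example uses rotations, and we do not know whether gradients of convex functions permit longer lags in infinite dimensions.
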